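# A Short Convergence Proof for Distributed Nash Equilibrium Seeking with Random Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the random-reshuffling scheme of Hu, Sun, Chen, Wang and Wang for strongly monotone games under partial-decision information. Their main theorem gives linear convergence to an $O(\alpha^2)$ mean-square neighborhood of the Nash equilibrium under a constant stepsize $\alpha$. A companion theorem gives exact convergence under diminishing stepsizes. We derive both from a single estimate for the sum of the consensus error and the within-epoch displacement. This estimate keeps the local estimates in the region of regularity, accounts for the epoch-end projection, and bounds the pseudo-gradient error. The proof recovers the original rates and consensus constants over the whole original stepsize range. It also shows that the stepsizes need not be square summable.

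*Key words:* distributed Nash equilibrium seeking; random reshuffling; partial-decision information.

## 1 Introduction

In a noncooperative game played over a network, the cost of a player may depend on actions that it cannot observe. To reach a Nash equilibrium (NE), each player must then estimate those actions from its neighbors' messages while adjusting its own. A convergence proof has to control both the distance to the equilibrium and the error of the estimates.

Several methods address this setting with exact gradients. Ye and Hu [2] combined gradient play with a leader-following consensus protocol. Bianchi and Grammatico [3] obtained linear convergence over time-varying networks.

For finite-sum costs, random reshuffling (RR) replaces a full gradient step by one pass through the components in random order; see [4] for a survey. For the cyclic order, Gürbüzbalaban, Ozdaglar and Parrilo [5] treated a pass as a gradient step with an error and derived a recursion for the unsquared distance to the solution. We borrow this viewpoint. Mishchenko, Khaled and Richtárik [6] applied a proximal step once per epoch. Das, Schölkopf and Muehlebach [7] treated strongly monotone operators under random and adversarial orders. Huang et al. [8] analyzed RR over networks through a weighted sum of mean-square optimization and consensus errors.

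Hu et al. [1] brought RR to distributed NE seeking, and theirs is the only proof we know for the resulting algorithm. Regularity is assumed only locally, and the inner iterates can leave the feasible set. Their proof therefore first confines the actions and the estimates to compact sets. It then analyzes the consensus error a second time in squared norm, and finally bounds two separate pseudo-gradient errors. We show that one estimate can replace these three stages. Our contributions are as follows.

(1) We add the consensus error to the scaled displacement since the start of the epoch, and bound this sum by a convex combination of its initial value and a multiple of the stepsize (Lemma 1).

(2) We deduce the main theorem [1, Theorem 1] at full strength (Theorem 1). No result of [1] is used.

(3) We obtain [1, Theorem 2] from the same recursions, with $\sum_k\alpha_k^2<\infty$ weakened to $\alpha_k\to0$ (Theorem 2).

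**Notation.** We write $[m]=\{1,\dots,m\}$ and use $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The operator $\operatorname{col}$ stacks its arguments. For the all-one vector $\mathbf 1\in\mathbb R^N$, the Kronecker product satisfies $\|\mathbf 1\otimes x\|=\sqrt N\|x\|$. The projection onto a closed convex set $\Omega$ is $\mathbb P_\Omega$; it is nonexpansive. We set $0^0=1$.

## 2 Problem Formulation

### 2.1 The Game and Its Equilibrium

Player $i\in[N]$ chooses $x_i\in\Omega_i\subset\mathbb R$ to minimize

$$
f_i(x)=\frac1m\sum_{j=1}^m f_i(x;j),\qquad x=\operatorname{col}(x_1,\dots,x_N).
$$

The pseudo-gradient of the game is $\nabla F(x):=\operatorname{col}(\nabla_{x_i}f_i(x))_{i\in[N]}$.

**Assumption 1.** The set $\Omega=\prod_i\Omega_i$ is nonempty, compact and convex. Each $f_i(\cdot\,;j)$ is continuously differentiable on $\Omega$ and convex in $x_i$. For some $\mu>0$,

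$$
\langle\nabla F(x)-\nabla F(x'),x-x'\rangle\ge\mu\|x-x'\|^2,\qquad x,x'\in\Omega.
$$

It is classical [9, Chapters 1 and 2] that the game then has a unique NE $\mathbf x_\star$, and that

$$
\mathbf x_\star=\mathbb P_\Omega[\mathbf x_\star-h\nabla F(\mathbf x_\star)]\qquad\text{for every }h>0. \tag{1}
$$

### 2.2 Random Reshuffling

In each epoch, player $i$ visits its components in the order of a permutation $(\pi^i_0,\dots,\pi^i_{m-1})$ of $[m]$. Under RR these permutations are independent and uniform, but our proofs allow any choice. Put $\pi_\ell=(\pi_\ell^1,\dots,\pi_\ell^N)$.

Player $i$ evaluates its gradients at an estimate $\mathbf y_i\in\mathbb R^N$ of the joint action. For $\mathbf y=\operatorname{col}(\mathbf y_1,\dots,\mathbf y_N)$ and an index tuple $\pi\in[m]^N$, define

$$
\widehat G_\pi(\mathbf y):=\operatorname{col}\big(\nabla_{x_i}f_i(\mathbf y_i;\pi^i)\big)_{i\in[N]}.
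$$

A permutation lists each index once, so

$$
\sum_{\ell=0}^{m-1}\widehat G_{\pi_\ell}(\mathbf 1\otimes x)=m\nabla F(x),\qquad x\in\Omega. \tag{2}
$$

## 3 Convergence of Random Reshuffling under Partial-Decision Information

### 3.1 Communication Model and Stacked Dynamics

Let the communication graph have weights $a_{ij}$ and Laplacian $L_{\mathcal G}$, and set

$$
H:=L_{\mathcal G}\otimes I_N+\operatorname{diag}(a_{11},a_{12},\dots,a_{NN}).
$$

**Algorithm 1** (from [1], in stacked form). Start from $\mathbf x_0\in\Omega$ and $\mathbf y_0\in\mathbb R^{N^2}$. In epoch $k=0,1,\dots$:

1. Choose the permutations and set $\mathbf x_k^0=\mathbf x_k$, $\mathbf y_k^0=\mathbf y_k$.
2. For $\ell=0,\dots,m-1$, compute $g_k^\ell=\widehat G_{\pi_\ell}(\mathbf y_k^\ell)$ and update
$$
\mathbf x_k^{\ell+1}=\mathbf x_k^\ell-\alpha_kg_k^\ell,\qquad
\mathbf y_k^{\ell+1}=\mathbf y_k^\ell-w_kH(\mathbf y_k^\ell-\mathbf 1\otimes\mathbf x_k^\ell). \tag{3}
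$$
3. Set $\mathbf x_{k+1}=\mathbb P_\Omega[\mathbf x_k^m]$ and $\mathbf y_{k+1}=\mathbf y_k^m$.

The consensus error is $\bar{\mathbf y}_k^\ell:=\mathbf y_k^\ell-\mathbf 1\otimes\mathbf x_k^\ell$, with $\bar{\mathbf y}_k:=\bar{\mathbf y}_k^0$. By (3),

$$
\bar{\mathbf y}_k^{\ell+1}=(I-w_kH)\bar{\mathbf y}_k^\ell+\alpha_k\mathbf 1\otimes g_k^\ell. \tag{4}
$$

Of the network hypotheses in [1], we need only the following one.

**Assumption 2.** There is $q\in[0,1)$ such that $\|I-w_kH\|\le q$ for all $k$.

### 3.2 Local Domain and the Main Estimate

For $Y>0$, let

$$
\mathcal D_Y:=\{\mathbf y\in\mathbb R^{N^2}:\|\mathbf y-\mathbf 1\otimes x\|\le Y\text{ for some }x\in\Omega\}.
$$

**Assumption 3.** There are $Y,L,M>0$ such that $\|\bar{\mathbf y}_0\|\le Y$, the map $\nabla F$ is $L$-Lipschitz on $\Omega$, and every $\widehat G_\pi$ is defined, $L$-Lipschitz and bounded in norm by $M$ on $\mathcal D_Y$.

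Define

$$
\kappa:=\sqrt N M\Big(\frac1{1-q}+\frac m{1-q^m}\Big),\qquad
\bar\alpha:=\min\Big\{\frac Y\kappa,\ \frac{\mu}{mL^2},\ \frac1{2m\mu}\Big\}.
$$

**Remark 1 (the setting of [1] is covered).** Assumptions 1 and 2 and the bound $\|\bar{\mathbf y}_0\|\le Y$ are among the hypotheses of [1]. That paper also introduces the closed $R$-neighborhood $\Omega_R$ of $\Omega$. It takes every $\widehat G_\pi$ to be $L$-Lipschitz within distance $Y$ of $\mathbf 1\otimes\Omega_R$, a region containing $\mathcal D_Y$. It takes every map $x\mapsto\widehat G_\pi(\mathbf 1\otimes x)$ to be $L$-Lipschitz on $\Omega_R$, with norm at most $G_R$. By (2) and the triangle inequality, Assumption 3 follows with the same $L$ and with $M=M_Y:=G_R+LY$.

The stepsize bound in both theorems of [1] is

$$
\min\left\{\frac R{mM},\ \frac{(1-q)Y}{\sqrt NM},\ \frac{(1-q^m)Y}{\sqrt NM\big(\frac{1-q^m}{1-q}+m\big)},\ \frac\mu{mL^2},\ \frac1{2m\mu}\right\}.
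$$

Its third entry equals $Y/\kappa$, so this bound is at most $\bar\alpha$.

Write $u_k:=\|\mathbf x_k-\mathbf x_\star\|$ and $v_k:=\|\bar{\mathbf y}_k\|$. The proof is built on the quantity

$$
V_k^\ell:=\|\bar{\mathbf y}_k^\ell\|+\sqrt N\,\|\mathbf x_k^\ell-\mathbf x_k\|.
$$

It starts at $V_k^0=v_k$ and satisfies

$$
\|\mathbf y_k^\ell-\mathbf 1\otimes\mathbf x_k\|\le V_k^\ell,\qquad v_{k+1}\le V_k^m. \tag{5}
$$

The first bound is the triangle inequality. For the second, write $\bar{\mathbf y}_{k+1}=\bar{\mathbf y}_k^m+\mathbf 1\otimes(\mathbf x_k^m-\mathbf x_{k+1})$. The projection $\mathbf x_{k+1}$ is at least as close to $\mathbf x_k^m$ as the feasible point $\mathbf x_k$ is, which gives the bound.

**Lemma 1.** *Let Assumptions 1–3 hold and $0<\alpha_k\le Y/\kappa$ for all $k$. Then Algorithm 1 is well defined, and for all $k\ge0$ and $0\le\ell\le m$,*

$$
V_k^\ell\le q^\ell v_k+(1-q^\ell)\kappa\alpha_k\le Y. \tag{6}
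$$

The proof is in Appendix A. Combining (5) and (6) gives one scalar recursion for each error.

**Lemma 2.** *Let Assumptions 1–3 hold and $0<\alpha_k\le\bar\alpha$ for all $k$. Put $\rho_k:=1-m\mu\alpha_k/2\in[3/4,1)$. Then*

$$
v_{k+1}\le q^mv_k+(1-q^m)\,\kappa\alpha_k, \tag{7}
$$

$$
u_{k+1}\le\rho_ku_k+(1-\rho_k)\,\frac{2L}\mu\max\{v_k,\kappa\alpha_k\}. \tag{8}
$$

The proof is in Appendix B. Both right-hand sides are convex combinations, which makes the recursions easy to square and to iterate.

### 3.3 Convergence with a Constant Stepsize

To state the theorem in its original form, we recall the constants of [1]:

$$
s:=\frac{1+q^2}2,\qquad r_Y:=\frac{1+s^m}2,\qquad c_Y:=\frac{1+q^2}{1-q^2}NM^2,
$$

$$
D_Y:=\frac{1+s^m}{2s^m}\,c_Y\,\frac{1-s^m}{1-s}+\frac{1+s^m}{1-s^m}Nm^2M^2.
$$

They enter our proof only in a final comparison of constants.

**Theorem 1.** *Let Assumptions 1–3 hold and $\alpha_k\equiv\alpha\in(0,\bar\alpha]$. Set*

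$$
\rho_X:=1-\frac{m\mu\alpha}2,\quad \bar\rho:=\max\{\rho_X,r_Y\},\quad
C_1:=\frac{4L^2\kappa^2}{\mu^2},\quad C_2:=\frac{2mL^2Y^2}\mu.
$$

*Then $\rho_X,\bar\rho\in(0,1)$, and for every choice of permutations and every $K\ge0$,*

$$
\|\mathbf x_K-\mathbf x_\star\|^2\le\rho_X^K\|\mathbf x_0-\mathbf x_\star\|^2+C_1\alpha^2+C_2\alpha K\bar\rho^{K-1}, \tag{9}
$$

$$
\|\bar{\mathbf y}_K\|^2\le q^{mK}\|\bar{\mathbf y}_0\|^2+\kappa^2\alpha^2\le r_Y^K\|\bar{\mathbf y}_0\|^2+\frac{D_Y}{1-r_Y}\alpha^2. \tag{10}
$$

*The same inequalities therefore hold in expectation, and*

$$
\limsup_{K\to\infty}\mathbb E\|\mathbf x_K-\mathbf x_\star\|^2\le C_1\alpha^2.
$$

The proof is in Appendix C. The constants $C_1,C_2$ depend on neither $K$ nor $\alpha$, so by Remark 1 this contains [1, Theorem 1].

### 3.4 Convergence with Diminishing Stepsizes

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose that $0<\alpha_k\le\bar\alpha$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Then $\mathbf x_k\to\mathbf x_\star$ and $\bar{\mathbf y}_k\to0$ for every choice of permutations. Moreover,*

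$$
\mathbb E\|\mathbf x_k-\mathbf x_\star\|^2\to0,\qquad\mathbb E\|\bar{\mathbf y}_k\|^2\to0.
$$

The proof is in Appendix D. Square-summable stepsizes tend to zero, so this contains [1, Theorem 2].

## 4 Comparison with the Original Proof

The algorithm is unchanged, and we refer to [1] for simulations. Here we compare the two arguments.

The proof in [1] passes from the estimate $\mathbf y_k^\ell$ to the inner action $\mathbf x_k^\ell$, and from there to $\mathbf x_k$, with a gradient error at each passage. Since $\mathbf x_k^\ell$ may be infeasible, this requires the enlarged set $\Omega_R$. However, the algorithm evaluates gradients only at the estimates. We compare these directly with the feasible point $\mathbf x_k$. The same quantity $V_k^\ell$ then settles the first three tasks below.

| Task | Proof in [1] | This paper |
|---|---|---|
| Staying in the local domain | Three confinement bounds, each with its own stepsize condition | $V_k^\ell\le Y$ |
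| Consensus recursion | A second analysis of (4), with two tuned Young inequalities | $v_{k+1}\le V_k^m$ |
| Pseudo-gradient error | Separate drift and disagreement terms, a double geometric sum, and a third tuned Young inequality | At most $LV_k^\ell$ per step |
| Diminishing stepsizes | Convolution and summability estimates, a Robbins–Siegmund lemma, and a contradiction argument | One elementary limit, used twice |

From [1] we retain the use of induction to stay in the local domain, the bound on the projection distance, and the comparison with (1). The unsquared recursion (8) follows the pattern of [5, Section 3.2.1]. The contraction estimate behind it is the classical one for projection methods [9, Section 12.1]. The new ingredient is the quantity $V_k^\ell$ with its bound (6).

## 5 Conclusion

Both convergence theorems of [1] follow from one within-epoch estimate and the contraction property of the projected pseudo-gradient step. The argument needs neither an enlarged action set nor square-summable stepsizes. Like the original proof, it does not use the distribution of the permutations, so it does not distinguish random from cyclic orders.

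## Appendix

### A Proof of Lemma 1

We use induction on $(k,\ell)$ in lexicographic order. For $\ell=0$, (6) says only that $v_k\le Y$. This is assumed for $k=0$, and for $k\ge1$ it follows from $v_k\le V_{k-1}^m\le Y$.

Let $1\le\ell\le m$. For $p<\ell$, the induction hypothesis and (5) give $\|\mathbf y_k^p-\mathbf 1\otimes\mathbf x_k\|\le Y$. Since $\mathbf x_k\in\Omega$, we have $\mathbf y_k^p\in\mathcal D_Y$, so $g_k^p$ is defined and $\|g_k^p\|\le M$. Iterating (4) and the action update in (3) now yields

$$
V_k^\ell\le q^\ell v_k+\sqrt NM\alpha_k\Big(\frac{1-q^\ell}{1-q}+\ell\Big).
$$

The running averages of $1,q,q^2,\dots$ are nonincreasing, so $(1-q^m)/m\le(1-q^\ell)/\ell$. Substituting $\ell\le(1-q^\ell)\,m/(1-q^m)$ gives the first inequality in (6). The second holds because $v_k\le Y$ and $\kappa\alpha_k\le Y$. ∎

### B Proof of Lemma 2

Inequality (7) is (6) at $\ell=m$, combined with (5).

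For (8), let $T(x):=x-m\alpha_k\nabla F(x)$. Strong monotonicity, Lipschitz continuity and $m\alpha_kL^2\le\mu$ give

$$
\|T(\mathbf x_k)-T(\mathbf x_\star)\|^2\le(1-2m\mu\alpha_k+m^2L^2\alpha_k^2)u_k^2\le(1-m\mu\alpha_k)u_k^2\le\rho_k^2u_k^2.
$$

By (2), (5) and (6),

$$
\begin{aligned}
\|\mathbf x_k^m-T(\mathbf x_k)\|
&=\alpha_k\Big\|\sum_{\ell=0}^{m-1}\big(\widehat G_{\pi_\ell}(\mathbf y_k^\ell)-\widehat G_{\pi_\ell}(\mathbf 1\otimes\mathbf x_k)\big)\Big\|\\
&\le\alpha_kL\sum_{\ell=0}^{m-1}V_k^\ell\le m\alpha_kL\max\{v_k,\kappa\alpha_k\}.
\end{aligned}
$$

By (1) and nonexpansiveness, $u_{k+1}\le\|\mathbf x_k^m-T(\mathbf x_\star)\|$. The triangle inequality and the identity $m\alpha_kL=(1-\rho_k)\,2L/\mu$ now give (8). ∎

### C Proof of Theorem 1

Squaring (7) and using the convexity of $t\mapsto t^2$ gives $v_{k+1}^2\le q^mv_k^2+(1-q^m)\kappa^2\alpha^2$. Hence

$$
v_k^2\le q^{mk}v_0^2+\kappa^2\alpha^2,
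$$

which is the first inequality in (10). In particular, $\max\{v_k,\kappa\alpha\}^2\le q^{mk}Y^2+\kappa^2\alpha^2$. Squaring (8) in the same way gives

$$
u_{k+1}^2\le\rho_Xu_k^2+(1-\rho_X)C_1\alpha^2+C_2\alpha q^{mk},
$$

and therefore

$$
u_K^2\le\rho_X^Ku_0^2+C_1\alpha^2+C_2\alpha\sum_{k=0}^{K-1}\rho_X^{K-1-k}q^{mk}.
$$

Since $q\le s<1$, we have $q^m\le s^m\le r_Y<1$. Thus $\bar\rho\in(0,1)$ and every summand is at most $\bar\rho^{K-1}$. This proves (9).

For the second inequality in (10), it remains to check that $\kappa^2\le D_Y/(1-r_Y)$. Put $a=1/(1-s)$ and $b=m/(1-s^m)$. Since $c_Y=saNM^2$ and $1-r_Y=(1-s^m)/2$,

$$
\frac{D_Y}{1-r_Y}=NM^2(1+s^m)\Big(\frac{a^2}{s^{m-1}}+2b^2\Big).
$$

On the other hand, $q\le s$ and the Cauchy–Schwarz inequality give

$$
\kappa^2\le NM^2(a+b)^2\le NM^2\Big(s^{m-1}+\frac12\Big)\Big(\frac{a^2}{s^{m-1}}+2b^2\Big).
$$

Finally, $s^{m-1}+\frac12\le1+s^m$, because $s^{m-1}(1-s)\le1-s\le\frac12$. This proves (10).

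Taking expectations and using $\rho_X^K\to0$ and $K\bar\rho^{K-1}\to0$ gives the remaining claims. ∎

### D Proof of Theorem 2

We use a standard fact (see, e.g., [10]) and include its proof. Suppose that $z_k\ge0$ and

$$
z_{k+1}\le(1-t_k)z_k+t_ke_k,\qquad t_k\in[0,1],\quad\sum_kt_k=\infty,\quad e_k\to0.
$$

Then $z_k\to0$. Indeed, given $\varepsilon>0$, choose $k_0$ with $e_k\le\varepsilon$ for all $k\ge k_0$. For $K>k_0$,

$$
z_K-\varepsilon\le(z_{k_0}-\varepsilon)\prod_{k=k_0}^{K-1}(1-t_k),
$$

and the product tends to zero.

Applied to (7), this fact gives $v_k\to0$. Applied next to (8), with $t_k=m\mu\alpha_k/2$, it gives $u_k\to0$. Since $v_k\le Y$ and $u_k\le\operatorname{diam}\Omega$, bounded convergence yields the two mean-square limits. ∎
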